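# ON THE RANGE OF OPTIMALITY OF $L_p$ PENALIZATION IN GAUSSIAN REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* We consider least squares with a penalty that measures smoothness of order $m$ in $L_p$, $1<p<\infty$, for regression on the $d$-dimensional torus with uniform random design and Gaussian errors. Entropy bounds give the optimal rate when $\min(p,2)m>d$. For the two-term Sobolev penalty of Shen (1998), with integer $m$ and each term raised to the power $p$, we prove that some nonrandom penalization coefficient gives the optimal rate if and only if $\min(p,4)m>d$. When $d\ne2m$, we prove the same criterion for the Bessel potential penalty of any real order and for the penalty $\int|\nabla\theta|^p$. In the new range the parameter space is not a Donsker class, and the estimate succeeds by fitting the noise at the finest scale. One of our tools is an inequality, valid for arbitrary penalties, that bounds the fluctuations of an estimate through the mean response of the criterion to fixed perturbations.

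*Key words and phrases:* Non-Donsker class, optimal rate, $p$-Laplacian, penalization, Sobolev space.

## 1. Introduction

A roughness penalty is usually analyzed through the size of its level sets. One shows that the penalty of the estimate stays bounded, and then controls the criterion uniformly over the resulting compact set. This gives the optimal rate when the entropy integral of that set converges. When the integral diverges, the argument gives a slower rate, and it does not tell us whether the method or the argument is at fault. In this article we decide this question for three $L_p$ penalties in Gaussian regression.

Shen (1998) asked whether penalization attains the optimal rate over the Sobolev space $W^{m,p}$, and what part the penalty plays. His theory covers the range $\min(p,2)m>d$; see also van de Geer (2000). The requirement $pm>d$ makes point evaluation continuous, and $2m>d$ makes the entropy integral converge. For $2m<d$, entropy bounds give the squared error $n^{-m/d}$ in place of the optimal $n^{-2m/(2m+d)}$, and Birgé and Massart (1993) showed that a loss of this kind can be real. It disappears for classes with a set structure (Han (2021)). It persists for least squares under a fixed Lipschitz constraint when $d\ge2$ (Wang (2026)).

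Quadratic graph penalties give linear estimates. Eigenvalue calculations show that they are optimal for first-order smoothness when $d\le3$ (Sadhanala, Wang and Tibshirani (2016), Green, Balakrishnan and Tibshirani (2021)). Dimension four is also critical for uniformly convex lattice surfaces in a random field (Dario, Harel and Peled (2023)). In the continuum, however, $2m\le d$ forces $p>2$; see El Alaoui et al. (2016) for $m=1$. The estimate is then nonlinear, and the curvature of the penalty can vanish. To our knowledge, its optimality in this range has been open.

We show that the correct condition is $\min(p,4)m>d$. The proof reduces both bias and variance to the expected change in the maximized criterion when a fixed signal is added to the noise. Expected maxima are used to study least squares by Chatterjee (2014) and Wang (2026). Kur, Putterman and Rakhlin (2023) combine concentration and covering to bound the variance of constrained least squares by the minimax risk of the constraint set. Our variance bound is in that spirit, but it does not involve the size of a constraint set, which here would be far too large. For $\int|\nabla\theta|^p$ we create the signal by moving design points according to the signs of their errors. This is akin to the use of shear invariance in random media (Bakhtin and Dow (2023)).

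Let $Y_i=\theta_0(X_i)+e_i$, $i=1,\dots,n$, where the $X_i$ are uniform on $\mathbb T=\mathbb R^d/\mathbb Z^d$, the $e_i$ are $N(0,1)$, and all are independent. Write $\|\cdot\|$ for the norm of $L_2(\mathbb T)$ and $\|\theta\|_n^2=n^{-1}\sum\theta(X_i)^2$. Let $\Lambda=(1-\Delta)^{m/2}$, and give $W^{m,p}$ the norm $\|\theta\|_{m,p}=\|\Lambda\theta\|_p$. The penalized estimate $\hat\theta_n$ minimizes
$$\tfrac12\|Y-\theta\|_n^2+\tfrac{\lambda}{p}J(\theta)\tag{1.1}$$
over continuous $\theta\in W^{m,p}$. Its maximal risk is
$$R_n(\lambda)=\sup_{\|\theta_0\|_{m,p}\le1}E\|\hat\theta_n-\theta_0\|_n^2 .$$
We call $J$ *rate optimal* if, for some nonrandom $\lambda_n>0$, the estimate exists and $R_n(\lambda_n)=O(n^{-2m/(2m+d)})$. This is the minimax order (Stone (1982)).

Section 2 states the results for the three penalties. Section 3 gives the general upper bounds, and Section 4 the lower bounds and the connection with linear smoothing. Section 5 verifies the assumptions in the examples. Section 6 contains the proofs of the general results.

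## 2. Examples

Throughout, $1<p<\infty$ and $q=p/(p-1)$. Put $\gamma=n^{-m/d}$ if $d>2m$, and $\gamma=(\log n/n)^{1/2}$ if $d=2m$.

**Example 1. The two-term Sobolev penalty**

For an integer $m\ge1$, let $\nabla^m\theta$ be the array of derivatives of order $m$, and let
$$J(\theta)=\int|\nabla^m\theta|^p+\iint|\nabla^m\theta(x)-\nabla^m\theta(y)|^p\,dx\,dy .$$
These are the $p$th powers of the two terms of the multivariate penalty in Example 1 of Shen (1998).

**Proposition 1.** *This penalty is rate optimal if and only if $\min(p,4)m>d$. More precisely, suppose $pm>d$.*

(i) *If $2m\le d<4m$, the optimal order is attained, in $\|\cdot\|_n$ and in $\|\cdot\|$, with*
$$\lambda_n=n^{-2m(p-1)/(2m+d)}\gamma^{2-p}.\tag{2.1}$$

(ii) *If $d=4m$, then $\inf_\lambda R_n(\lambda)\ge c(\log n/n)^{1/3}$ for large $n$.*

(iii) *If $d>4m$, then for large $n$,*
$$c(\log n)^{-5/3}\le n^{4m/(3d)}\inf_\lambda R_n(\lambda)\le C(\log n)^{1/3}.$$

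Note that $4m/(3d)<2m/(2m+d)$ exactly when $d>4m$.

**Example 2. The Bessel potential penalty**

For real $m>0$, let $J(\theta)=\int|\Lambda\theta|^p$. For $m=2$ this is $\int|\theta-\Delta\theta|^p$.

**Proposition 2.** *If $d\ne2m$, all conclusions of Proposition 1 hold for this penalty.*

In one dimension, for example, the optimal rate is attained for every $m\in(1/4,1/2)$ when $p>1/m$.

**Example 3. The gradient penalty**

Let $m=1$ and $J(\theta)=\int|\nabla\theta|^p$.

**Proposition 3.** *If $d\ne2$, this penalty is rate optimal if and only if $\min(p,4)>d$. For $p>d\ge3$, part* (i) *and the lower bounds in* (ii) *and* (iii) *of Proposition 1 hold.*

Thus for $d=3$ and every $p>3$, the coefficient $n^{-(p+4)/15}$ gives risk of order $n^{-2/5}$, whereas the entropy bound is $n^{-1/3}$.

We do not settle the case $d=2m$ in Examples 2 and 3. Nor do we settle the one-term penalty $\int|\nabla^m\theta|^p$ with $m\ge2$, for which Assumptions B and C below remain to be verified.

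## 3. Convergence Properties

### 3.1. Arbitrary penalties

Let $Z$ be standard normal in $\mathbb R^n$. Consider a criterion $M(\theta)=Z\cdot a(\theta)-c(\theta)$ on an arbitrary set, with a measurable maximizer $\theta^*$.

**Theorem 1.** *Let $f_1,\dots,f_N$ be nonrandom real functions of $\theta$, and let $H_k=E\sup(M+f_k)-E\sup M$, the expectations being finite. Then*
$$E\max_{k\le N}\{f_k(\theta^*)-H_k\}\le\big(2\log N\;E|a(\theta^*)|^2\big)^{1/2}.$$

Each $H_k$ concerns one fixed perturbation. No curvature of the criterion is required for any particular sample.

### 3.2. Estimates with an $L_p$ penalty

From now on $p>d/m\ge2$ unless stated otherwise, and $n$ is large. Constants in $\lesssim$ and $\asymp$ do not depend on $n$, $\lambda$ or $\theta_0$.

**Assumption A.** $J(\theta)=\int|\mathcal D\theta|^pd\mu$ for a linear map $\mathcal D$ into a space $L_p(\mu)$ of vector-valued functions, and
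$$\|\theta-\textstyle\int\theta\|_{m,p}^p\lesssim J(\theta)\lesssim\|\theta\|_{m,p}^p.$$

Let $\rho=n^{-1/d}$, and define $\kappa,s,g,v$ by
$$\lambda=\kappa^{p-1}\gamma^{2-p},\quad s=\gamma/\kappa,\quad g=\gamma^2/\kappa,\quad v=\kappa^{-d/(2m)}/n+g^2\log n .$$
Then $\lambda s^{p-2}=\kappa$ and $\lambda s^p=\lambda^{1-q}\gamma^q=g$. The range of interest is
$$\gamma^{4/3}\le\kappa\le\gamma .\tag{3.1}$$
In this range $s\ge1$, $\lambda\le\kappa$ and $1/n\le g\le1$.

We first replace the empirical norm in the quadratic term by $\|\cdot\|$. For $z$ in the dual of $W^{m,p}$, with norm $\|z\|_*=\|\Lambda^{-1}z\|_q$, let
$$V(z)=\max_\theta\{z(\theta)-\tfrac12\|\theta\|^2-\tfrac\lambda pJ(\theta)\},$$
and let $\theta_z$ be the maximizer. A function $z$ acts by integration. The functional $V$ is convex and even. Since $p>2$,
$$Q(\theta;w):=\tfrac1p\{J(\theta+w)-J(\theta)-J'(\theta)w\}\asymp\int\big(|\mathcal D\theta|^{p-2}|\mathcal Dw|^2+|\mathcal Dw|^p\big)d\mu.\tag{3.2}$$
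Expanding the criterion at its maximizer gives
$$V(z+\zeta)-V(z)-\zeta(\theta_z)=\sup_w\{\zeta(w)-\tfrac12\|w\|^2-\lambda Q(\theta_z;w)\}.\tag{3.3}$$
The same expansion at $\theta_{z+\zeta}$, together with (3.2) and $V(a\zeta)\le a^2V(\zeta)$ for $a\ge1$, yields
$$\|\theta_{z+\zeta}-\theta_z\|^2+\lambda J(\theta_{z+\zeta}-\theta_z)\lesssim V(z+\zeta)-V(z)-\zeta(\theta_z)\lesssim V(\zeta).\tag{3.4}$$
Finally, $z(\theta_z)=\|\theta_z\|^2+\lambda J(\theta_z)$. With Assumption A and Young's inequality this gives
$$V(z)=\tfrac12\|\theta_z\|^2+\tfrac\lambda qJ(\theta_z)\lesssim z(1)^2+g(\|z\|_*/\gamma)^q.\tag{3.5}$$

Let $\nu=n^{-1}\sum e_i\delta_{X_i}$, and let $u=\theta_\nu$ be the fit to pure noise. It is an odd function of the errors. By Lemma 1 in Section 6, $EV(\nu)\lesssim g$ and $EJ(u)\lesssim s^p$ under (3.1). The *mean response* to a signal $\varphi$ is
$$H_X(\varphi)=E[V(\nu+\varphi)-V(\nu)\mid X],\qquad H(\varphi)=EH_X(\varphi).$$
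By (3.3) and (3.4), $0\le H_X(\varphi)\le\|\varphi\|^2/2$ and $H(\varphi)\lesssim V(\varphi)$.

The letter $K\ge2$ denotes a power of two. Let $\mathcal T_K$ be the space of real trigonometric polynomials with frequencies $K/2<|k|_\infty\le K$. A cutoff $K_n\asymp(n/\log n)^{1/d}$ is fixed in Lemma 2. For $\varphi\in\mathcal T_K$ put
$$\Psi(\varphi)=\frac{\|\varphi\|^2}{\kappa K^{2m}}+g\|\varphi\|+v .$$

**Assumption B.** Under (3.1), $H(\varphi)\lesssim\Psi(\varphi)$ for all $\varphi\in\mathcal T_K$ and $K\le K_n$.

**Assumption C.** There is $C\ge1$ such that, under (3.1), for all $K\le K_n$ and all finite sets $\mathcal N\subset\{\varphi\in\mathcal T_K:\|\varphi\|\le n^2\}$,
$$E\max_{\varphi\in\mathcal N}\{H_X(\varphi)-C\Psi(\varphi)\}\le C(v\log|\mathcal N|/n)^{1/2}.$$

**Theorem 2.** *Under Assumption A and (3.1), $R_n(\lambda)\lesssim\kappa+v+E\|u\|^2$. The same bound holds for the risk in $\|\cdot\|$.*

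**Theorem 3.** *Under Assumptions A and C and (3.1), $E\|u\|^2\lesssim v$ if $d\ne4m$.*

**Corollary 1.** *Suppose Assumption A holds and $E\|u\|^2\lesssim v$ under (3.1). Then part* (i) *and the upper bound in* (iii) *of Proposition 1 hold.*

Indeed, take $\kappa=n^{-2m/(2m+d)}$ if $d<4m$, and $\kappa=(\gamma^4\log n)^{1/3}$ if $d>4m$. In both cases (3.1) holds and $v\lesssim\kappa$.

## 4. Penalty and its Connection with Linear Smoothing

### 4.1. The effective coefficient

Consider the linear smoother that multiplies the coefficient of frequency $k$ by $(1+\kappa|k|^{2m})^{-1}$, for $|k|\lesssim1/\rho$. Its squared bias is at most of order $\kappa$, and its variance at most of order $v$. Theorems 2 and 3 give the same bounds for the nonlinear estimate.

The reason can be read from (3.2). The fitted noise has derivatives of size $s$, and it gives the penalty the curvature $\lambda s^{p-2}=\kappa$. This differs from the mechanism in Section 4.1 of Shen (1998), where the penalty keeps the estimate in a fixed compact set. At the coefficient (2.1) we have $s\to\infty$.

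### 4.2. Lower bounds

**Theorem 4.** *Suppose Assumption A holds.*

(a) *If $\kappa\le\gamma$, then $R_n(\lambda)\gtrsim\sum_{K\le K_n}(K^d/n)(1+\kappa K^{2m})^{-2}$.*

(b) *If Assumption B and (3.1) hold, and $\kappa/v$ exceeds a sufficiently large constant, then $R_n(\lambda)\gtrsim\kappa$.*

(c) *If $\kappa\ge\gamma$, or equivalently $\lambda\ge\gamma$, then $R_n(\lambda)\gtrsim\gamma$.*

Part (c) shows that the slow rate is real for the coefficients $\lambda\ge\gamma$ suggested by the entropy argument.

**Corollary 2.** *Under Assumptions A and B, the lower bounds in* (ii) *and* (iii) *of Proposition 1 hold.*

To see this, let $d\ge4m$ and $\kappa_*=C(\gamma^4\log n)^{1/3}$ with $C$ large. Under (3.1) we have $v\asymp\gamma^4\kappa^{-2}\log n$, so (b) and (c) give $R_n\gtrsim\kappa_*$ when $\kappa\ge\kappa_*$.

For $\kappa\le\kappa_*$, the sum in (a) is at least its value at $\kappa_*$. If $d=4m$, that sum has about $\log n$ terms of order $1/(n\kappa_*^2)$. If $d>4m$, its last term is at least of order $\gamma^4/(\kappa_*^2\log n)$.

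## 5. Applications

All three penalties satisfy Assumption A, by the usual equivalence of Sobolev norms for $1<p<\infty$. We first dispose of the two classical ranges.

If $pm\le d$, points have zero $(m,p)$-capacity (Adams and Hedberg (1996)). The data can then be interpolated by smooth functions of arbitrarily small norm. So the infimum of (1.1) is zero, and almost surely it is not attained.

If $\min(p,2)m>d$, let $w=\hat\theta_n-\theta_0$ and $\alpha=d/(2m)<1$. Comparison with $\theta_0$ in (1.1) gives
$$\tfrac12\|w\|_n^2+c\lambda J(w)\le\nu(w)+C\lambda.\tag{5.1}$$
The entropy bound for Sobolev balls and Lemma 8.4 of van de Geer (2000) give
$$\nu(w)\le n^{-1/2}\xi\,\big(\|w\|_n+\|w\|_n^{1-\alpha}J(w)^{\alpha/p}\big),$$
where $\xi$ has uniformly sub-Gaussian tails. With $\lambda=n^{-2m/(2m+d)}$, Young's inequality gives $R_n(\lambda)\lesssim\lambda$.

It remains to verify the hypotheses of Corollaries 1 and 2 when $p>d/m\ge2$. We assume (3.1), and choose a power of two $K_0\asymp\kappa^{-1/(2m)}$. Both $K_0$ and $1/(\rho K_0)$ exceed a fixed positive power of $n$.

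**Example 1. The two-term Sobolev penalty**

Fix $r\in(d/m,p)$ and put $F=\nabla^mu$. We claim that, with probability at least $1-n^{-5}$,
$$\|F\|_p\lesssim s\quad\text{and}\quad\|F\|_r\gtrsim s.\tag{5.2}$$

Let $N_1$ be the supremum of $\nu$ over the unit ball of $W^{m,r}$. Let $N_2$ be its supremum over those functions in the unit ball of $W^{m,p}$ that have no frequencies $|k|_\infty\le K_0$. If $N$ is the supremum of $\nu$ over a class bounded uniformly by $b$, then
$$P(|N-EN|>t)\le4\exp(-cnt^2/b^2).$$
This follows from Gaussian concentration given $X$ and the bounded difference inequality for $E[N|X]$. Here $b\lesssim1$ for $N_1$, and $b\lesssim K_0^{d/p-m}$ for $N_2$. By Lemma 1, $EN_1\lesssim\gamma$.

To bound $EN_2$ from below, let $\theta$ be the part of $\Lambda^{-2}\nu$ with frequencies $K_0<|k|_\infty\le1/\rho$. Then $E\nu(\theta)\asymp\gamma^2$. Moreover, $\Lambda\theta(x)$ is a sum of independent centered terms bounded by $C\gamma|e_i|$, with total variance of order $\gamma^2$. Rosenthal's inequality gives $E\|\theta\|_{m,p}^p\lesssim\gamma^p$, so $EN_2^2\gtrsim\gamma^2$. As $\operatorname{Var}N_2=o(\gamma^2)$, we get $EN_2\gtrsim\gamma$.

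Since $n\gamma^2\ge\log n$, we have $N_1\lesssim\gamma\lesssim N_2$ with probability at least $1-n^{-5}$. On this event (3.5) gives $\|F\|_p\lesssim s$. Functions in the class defining $N_2$ have squared $L_2$ norm at most $C\kappa$. Multiplying them by a small constant times $s$ shows that $V(\nu)\gtrsim g$. On the other hand,
$$V(\nu)\le\tfrac12\nu(1)^2+CN_1\|F\|_r,\qquad \nu(1)^2\le N_1^2=o(g).$$
This proves (5.2).

By Hölder's inequality, (5.2) implies $\|F\|_1\gtrsim s$. Since $\int F=0$ and $\|F\|\lesssim s$, some coordinate of $F$ is at least $cs$ on a set $A_+$ and at most $-cs$ on a set $A_-$, both of measure at least $c$. For every $x$, therefore, $|F(x)-F(y)|\ge cs$ for all $y$ in one of these two sets.

Let $W$ have mean zero, and let $W_\pm$ be its averages over $A_\pm$. Jensen's inequality gives
$$\|W\|^2\lesssim\int\min_\pm|W-W_\pm|^2+|W_+-W_-|^2\lesssim s^{2-p}\iint|F(x)-F(y)|^{p-2}|W(x)-W(y)|^2 .$$
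With $W=\nabla^mw$, (3.2) gives $\lambda Q(u;w)\gtrsim\kappa\|\nabla^mw\|^2$. Hence, by (3.3),
$$H_X(\varphi)\lesssim\|\varphi\|^2\big\{(\kappa K^{2m})^{-1}+P((5.2)\text{ fails}\mid X)\big\},\qquad\varphi\in\mathcal T_K.$$
Assumptions B and C follow, because $\kappa K^{2m}\le n$ and $v\ge1/n$. Theorem 3 and the two corollaries now give Proposition 1.

**Example 2. The Bessel potential penalty**

Here $d>2m$, and an approximation to $u$ can be written down. Let $L=\kappa^{1/(2m)}$, let $P_t$ be the heat kernel on $\mathbb T$, and set
$$G_L=\Gamma(m/2)^{-1}\int_0^\infty t^{m/2-1}e^{-t}\min\{1,(L^2/t)^m\}P_t\,dt .$$
Without the minimum, this is the kernel $G$ of $\Lambda^{-1}$. The formula shows that $c\kappa\le G_L\le G$, and that $G_L(x)\gtrsim|x|^{m-d}$ for $|x|\le L$. It also gives
$$\hat G_L(k)^2\lesssim\min\{\kappa,(1+|k|)^{-2m}\},\qquad 0\le1-\hat G_L(k)/\hat G(k)\lesssim e^{-L^2|k|^2}.$$

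With $\psi(t)=|t|^{q-2}t$, put
$$j=G_L*\nu,\qquad y=\nu-\Lambda j,\qquad w=\lambda^{1-q}\Lambda^{-1}\psi(j).$$
Then $E\|y\|^2\lesssim L^{-d}/n\le v$. By Young's inequality,
$$V(\nu+\varphi)\le\tfrac12\|y\|^2+\lambda^{1-q}\|j+\Lambda^{-1}\varphi\|_q^q/q.\tag{5.3}$$
At $\theta=w$, the criterion defining $V(\nu)$ equals the right side of (5.3) with $\varphi=0$, minus $\frac12\|y-w\|^2$. In particular, strong concavity gives $\|u-w\|\le\|y-w\|$.

Given $X$, $j(x)$ is normal with variance $\sigma(x)^2=n^{-2}\sum G_L(x-X_i)^2$. The distance from $x$ to the design exceeds $t\rho$ with probability at most $\exp(-ct^d)$. The lower bounds on $G_L$ therefore give $E\sigma(x)^{-2}\lesssim\gamma^{-2}$. This remains true if one observation is omitted.

The correlation of two functions of jointly normal variables is at most the absolute correlation of the variables (Gebelein (1941)). Hence
$$E[\psi(j(x))\psi(j(x'))\mid X]\lesssim\sigma(x)^{q-2}\sigma(x')^{q-2}\,n^{-2}\sum_iG_L(x-X_i)G_L(x'-X_i).$$
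Since $q<2$, the $i$th term increases if $X_i$ is omitted from $\sigma$. By independence, the expectation is at most $C\gamma^{2q-4}n^{-1}(G_L*G_L)(x-x')$. The kernel $P_{\rho^2}*G$ is nonnegative, so
$$E\|P_{\rho^2}*w\|^2\lesssim\frac1{n\kappa^2}\sum_ke^{-\rho^2|k|^2}(1+|k|)^{-2m}\min\{\kappa,(1+|k|)^{-2m}\}\lesssim v .$$
The last step uses $d>2m$.

Also, $\|w\|^2\lesssim\|P_{\rho^2}*w\|^2+\rho^{2m}\|\Lambda w\|^2$. Since $G_L\le G$, Lemma 1 gives $E\|j\|_q^q\lesssim\gamma^q$, that is, $E\|\Lambda w\|_p^p\lesssim s^p$. Thus $E\|w\|^2\lesssim v$, and so $E\|u\|^2\lesssim v$.

For a standard normal $Z$ we have $E|\sigma Z+t|^q-E|\sigma Z|^q\lesssim\sigma^{q-2}t^2$, because $\sup_tE|Z+t|^{q-2}<\infty$. Therefore (5.3) gives
$$H(\varphi)\lesssim E\|y-w\|^2+\lambda^{1-q}\gamma^{q-2}\|\Lambda^{-1}\varphi\|^2\lesssim\Psi(\varphi).$$
This is Assumption B, and Proposition 2 follows.

**Example 3. The gradient penalty**

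Now $m=1$ and $p>d\ge3$, so $\gamma=\rho$ and $2<(d-1)q<d$. If $z=y-\operatorname{div}j$ with $y\in L_2$ and $j\in L_q$, Young's inequality gives
$$V(z)\le\int\big(y^2/2+\lambda^{1-q}|j|^q/q\big).\tag{5.4}$$
For $z=\nu$, equality holds with $y=u$ and $j=\lambda|\nabla u|^{p-2}\nabla u$. Let $\varepsilon=u^2/2+\lambda|\nabla u|^p/q$ be the integrand for this pair. Let $\ell(x)$ be the smaller of $\rho$ and the distance from $x$ to its second nearest design point.

*Step 1: close pairs carry little energy.* We show that
$$E[\varepsilon(x)\ell(x)^{-2}]\lesssim g/\rho^2=1/\kappa.\tag{5.5}$$
Fix $\delta<\rho$. Color the observations red or blue by fair coin tosses, and let $I$ be the set of red ones within $2\delta$ of a blue one. Then $E|I|\lesssim n(\delta/\rho)^d$. Write $\nu=\nu'+\zeta$, where $\zeta$ is the contribution of $I$, and let $u',\varepsilon'$ correspond to $\nu'$.

Given $\nu'$, the measure $\zeta$ has mean zero. By (3.4), (3.5) and Lemma 1 with $r=\rho^2/\delta$,
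$$E\{\|u-u'\|^2+\lambda J(u-u')\}\lesssim EV(\zeta)\lesssim g(\delta/\rho)^{(d-1)q}.$$
On the event $i\in I$, the function $\varepsilon'$ equals the one constructed in the same way from the sample without observation $i$. The latter is independent of $X_i$, and its integral has mean $O(g)$.

Let $U$ be the union of the balls $B(X_i,\delta)$, $i\in I$. It follows that $E\int_U\varepsilon'\lesssim n\delta^dg$, and hence $E\int_U\varepsilon\lesssim g(\delta/\rho)^{(d-1)q}$. If $\ell(x)\le\delta$, then $x\in U$ with probability at least $1/4$ over the colors. By translation invariance,
$$E[\varepsilon(x);\ \ell(x)\le\delta]\lesssim g(\delta/\rho)^{(d-1)q}.$$
Summing over dyadic $\delta$ proves (5.5), since $(d-1)q>2$.

*Step 2: moving the design.* Let $b$ be a trigonometric polynomial of degree at most $2K_n$, with $\|b\|_\infty\le c_0\rho$ for a small constant $c_0$. By Bernstein's inequality, $\|\nabla b\|_\infty=o(1)$. Let $T_\pm$ be the inverse of $x\mapsto x\mp(b(x),0,\dots,0)$, and define
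$$X_i+a_i^\pm=T_{\pm\operatorname{sign}(e_i)}X_i,\qquad\nu^\pm=n^{-1}\sum e_i\delta_{X_i+a_i^\pm}.$$
The measures $\nu^-$ and $-\nu^+$ have the same law, so $EV(\nu^+)=EV(\nu^-)$. We show that
$$EV(\nu^+)-EV(\nu)\lesssim\|b\|^2/\kappa.\tag{5.6}$$

Put $\beta_i=|b(X_i)|$ and $b^*(x)=\sup_{B(x,2\rho)}(|b|+\rho|\nabla b|)$. The reproducing kernel described in Section 6 gives $\|b^*\|\lesssim\|b\|$. The definition of $T_\pm$ gives
$$|a_i^\pm|\le2\beta_i,\qquad|a_i^++a_i^-|\lesssim b^*(x)^2/\rho\quad\text{for }x\in B(X_i,\rho).$$
Let $D_i$ be the distance from $X_i$ to its nearest neighbor, and let $r_i=\min(D_i,\rho)/4$. Call $i$ *good* if $\beta_i\le c_0D_i$, and *bad* otherwise.

Choose a smooth $\chi$ supported in the unit ball, with $\chi(0)=1$. For small $c_0$, the maps
$$\Phi^\pm(x)=x+\sum_{i\text{ good}}a_i^\pm\chi((x-X_i)/r_i)$$
are diffeomorphisms that move the good points as required and fix the bad points. Write $A^\pm$ for their Jacobian matrices, and define
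$$y^\pm\circ\Phi^\pm=u/\det A^\pm,\qquad j^\pm\circ\Phi^\pm=A^\pm j/\det A^\pm .$$
By a change of variables, $y^\pm-\operatorname{div}j^\pm$ is the image of $\nu$ under $\Phi^\pm$.

After the same change of variables, the integrand in (5.4) becomes
$$u^2/(2\det A^\pm)+\lambda^{1-q}|A^\pm j|^q(\det A^\pm)^{1-q}/q.$$
Near the identity matrix, its first two derivatives in $A^\pm$ are $O(\varepsilon)$. The sum of the two integrals therefore exceeds $2V(\nu)$ by at most
$$C\int\varepsilon\,\big(|A^+-\mathrm{Id}|^2+|A^--\mathrm{Id}|^2+|A^++A^--2\,\mathrm{Id}|\big)\lesssim\int\varepsilon\,(b^*/\ell)^2.\tag{5.7}$$
Here we used that $\ell\le5r_i$ on $B(X_i,r_i)$.

For bad $i$, Morrey's inequality and the Hahn–Banach theorem give fields $f_i^\pm$, supported in $B_i=B(X_i,4\beta_i)$, with
$$-\operatorname{div}f_i^\pm=n^{-1}e_i(\delta_{X_i+a_i^\pm}-\delta_{X_i}),\qquad\|f_i^\pm\|_q\lesssim n^{-1}|e_i|\rho^{1-d/p}.$$
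Adding them to $j^\pm$ produces a representation of $\nu^\pm$.

If $i$ is bad and $k$ is good, then $\beta_i\le(c_0+o(1))|X_i-X_k|$, so $B_i$ does not meet $B(X_k,r_k)$. Also, $\ell\lesssim b^*$ on $B_i$. The addition thus increases the integral in (5.4) by at most a constant times
$$\int\varepsilon\,(b^*/\ell)^2+\lambda^{1-q}\Big\|\sum_{i\text{ bad}}f_i^\pm\Big\|_q^q.\tag{5.8}$$

Let $n_i$ count the other design points within $\beta_i/c_0$ of $X_i$. If $B_i$ and $B_k$ meet, then $|X_i-X_k|\le9\beta_i$. For bad $i$, at most $1+n_i\le2n_i$ of these balls therefore meet $B_i$, and so $|\sum f_i^\pm|^q\le2\sum n_i|f_i^\pm|^q$. Since $E[n_i|X_i]\lesssim(\beta_i/\rho)^2$, the last term of (5.8) has mean at most
$$C\lambda^{1-q}n^{1-q}\rho^{(1-d/p)q}\|b\|^2/\rho^2=C\|b\|^2/\kappa .$$
Now (5.6) follows from (5.4), (5.5), (5.7) and (5.8).

*Step 3: the motion creates a signal.* Let $\varphi=-\partial_1b$. The point $T_\pm X_i$ has density $1\pm\varphi$. Thus $\nu^+$ has the same law as the measure obtained by keeping the $X_i$ fixed and, when $e_i\varphi(X_i)<0$, reversing the sign of $e_i$ with probability $|\varphi(X_i)|$.

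Averaged over the reversals, the $i$th error becomes $e_i+\xi_i$, where
$$\xi_i=|e_i|\varphi(X_i)-e_i|\varphi(X_i)|.$$
Put $c_1=E|e_1|$ and $\zeta=n^{-1}\sum\xi_i\delta_{X_i}-c_1\varphi$, which is centered. By Jensen's inequality, $EV(\nu+c_1\varphi+\zeta)\le EV(\nu^+)$. By convexity, with $\theta=\theta_{\nu+c_1\varphi}$,
$$EV(\nu+c_1\varphi)\le EV(\nu^+)+E|\zeta(\theta)| .$$

Since $|b|\le\rho$, (3.5) gives $E\{\|\theta\|^2+\lambda J(\theta)\}\lesssim g$. Lemma 1 and Hölder's inequality then give
$$E|\zeta(\theta)|\lesssim\|\varphi\|\{(g/n)^{1/2}+\gamma s\}\lesssim g\|\varphi\|.$$
Consequently,
$$H(-c_1\partial_1b)\lesssim\|b\|^2/\kappa+g\|\partial_1b\|.\tag{5.9}$$

*Step 4: Assumption B.* Every $\varphi\in\mathcal T_K$ equals $-\sum_{l\le d}\partial_lb_l$ with $b_l\in\mathcal T_K$ and $\|b_l\|\lesssim\|\varphi\|/K$. Using the smoothing operator $S_K$ of Section 6, split
$$b_l=S_K(b_l1_{\{|b_l|\le c\rho\}})+S_K(b_l1_{\{|b_l|>c\rho\}}).$$
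By convexity of $H$, it suffices to treat the resulting $2d$ pieces of $\varphi$ separately, each multiplied by $2d$.

For small $c$, (5.9) applies to the pieces of the first kind, and gives a bound of order $\Psi(\varphi)$. For those of the second kind, $H\lesssim V$ and (5.4) give a bound of order
$$\lambda^{1-q}\int|b_l|^q1_{\{|b_l|>c\rho\}}\lesssim\lambda^{1-q}\rho^{q-2}\|b_l\|^2=\|b_l\|^2/\kappa .$$
This proves Assumption B for all $d\ge3$.

*Step 5: Assumption C for $d=3$.* A point mass differs from the uniform distribution on a concentric ball of radius $r$ by the divergence of a field supported in the ball. The field is of size $O(|x|^{-2})$ at distance $|x|$ from the center. With $r=\rho g^{-1/4}$, (5.4) gives
$$EV(e_1\delta_x/n)\lesssim n^{-1}\{(\rho/r)^3+g(r/\rho)^{3-2q}\}\lesssim g^{3/4}/n .$$
By (3.4), deleting or moving one design point changes $H_X(\varphi)$ by at most $Cg^{3/4}/n$, for every $\varphi$.

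The bounded difference inequality now shows that $H_X(\varphi)-H(\varphi)$ is sub-Gaussian with variance factor $Cg^{3/2}/n$. Since $g^{3/2}=\kappa^{-3/2}/n\le v$, Assumption C follows from Assumption B. Theorem 3 and the two corollaries give Proposition 3.

## 6. Appendix

Let $S_K$ be a smooth Fourier cutoff that fixes trigonometric polynomials of degree at most $K$ and maps into those of degree at most $2K$. Its kernel is bounded by $CK^d(1+K|x|)^{-d-1}$, and the gradient of the kernel by $K$ times this bound. Under Assumption A,
$$\|\theta-S_K\theta\|_p\lesssim K^{-m}J(\theta)^{1/p}.$$
The kernel of $\Lambda^{-1}$ satisfies $0\le G(x)\lesssim|x|^{m-d}$.

**Proof of Theorem 1.** We use the transport inequality of Talagrand (1996), in the dual form of Bobkov and Götze (1999): for integrable $f$,
$$E\exp\Big(\inf_y\{f(y)+|Z-y|^2/2\}\Big)\le\exp(Ef(Z)).$$
Its consequence for suprema of affine functions is also in Vitale (1996).

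Take $f$ to be $\beta\sup(M+f_k)$, regarded as a function of $Z$, with $\beta>0$. The infimum is at least $\beta(M+f_k)(\theta^*)-\beta^2|a(\theta^*)|^2/2$. Thus
$$E\exp\Big(\beta\{\sup M-E\sup M+f_k(\theta^*)-H_k\}-\beta^2|a(\theta^*)|^2/2\Big)\le1 .$$
Sum over $k$ and apply Jensen's inequality. This bounds the left side in the theorem by $\beta^{-1}\log N+\beta E|a(\theta^*)|^2/2$. Minimizing over $\beta$ finishes the proof.

**Lemma 1.** *Let $\zeta=n^{-1}\sum\xi_i\delta_{X_i}$, where the $\xi_i$ are independent and centered given a $\sigma$-field containing $X$. Alternatively, let $\zeta$ be such a sum minus its mean, where the pairs $(\xi_i,X_i)$ are independent. Put $A_l=n^{-l}\sum E|\xi_i|^l$. Then $E\zeta(1)^2\le A_2$ and, for every $r>0$,*
$$E\|\zeta\|_*^q\lesssim A_q\,r^{d-(d-m)q}+\Big(A_2\int_{\mathbb T\cap\{|x|>r\}}|x|^{2m-2d}dx\Big)^{q/2}.$$
*In particular, $E\|\zeta\|_*^q\lesssim\gamma^q(\max_iE\xi_i^2)^{q/2}$.*

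**Proof.** We have $1<q<2$ and $(d-m)q<d$. Split $G$ at radius $r$. For the inner part, use the inequality $E|\sum U_i|^q\le2\sum E|U_i|^q$ for independent centered variables (von Bahr and Esseen (1965)). For the outer part, use second moments. Then integrate over $\mathbb T$. The last assertion is the case $r=\rho$.

**Lemma 2.** *Suppose Assumption A holds. For any fixed $A>0$, there are a power of two $K_n\asymp(n/\log n)^{1/d}$ and a design event $\Omega$ with $P(\Omega^c)\le n^{-A}$, on which the following hold. For trigonometric polynomials of degree at most $2K_n$, $\|\theta\|_n\asymp\|\theta\|$. For all $\theta\in W^{m,p}$,*
$$\|\theta\|_n\lesssim\|\theta\|+K_n^{-m}J(\theta)^{1/p},\qquad\|\theta\|\lesssim\|\theta\|_n+K_n^{-m}J(\theta)^{1/p}.\tag{6.1}$$

**Proof.** Suppose $N$ orthonormal functions have squares summing to $N$. Their empirical Gram matrix is then within $1/2$ of the identity with probability at least $1-2Ne^{-cn/N}$ (Cohen, Davenport and Leviatan (2013)). This gives the first assertion when $K_n^d$ is a small multiple of $n/\log n$.

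We may also require that each of the $K_n^d$ cubes of side $1/K_n$ contain at most $2n/K_n^d$ design points. For $f$ of degree at most $4K$, with $K\ge K_n$, the kernel bound then gives
$$\|f\|_n\le\Big(n^{-1}\sum|f(X_i)|^p\Big)^{1/p}\lesssim(K/K_n)^{d/p}\|f\|_p .$$
Apply this to $(S_{2K}-S_K)\theta$ and sum over $K$. Since $m>d/p$, both norms of $\theta-S_{K_n}\theta$ are $O(K_n^{-m}J(\theta)^{1/p})$. This proves the lemma.

When $\kappa\ge\gamma^{4/3}$, comparison with the zero function bounds the supremum norms of $u$, $\theta_{\nu+\theta_0}$ and $\hat\theta_n$ by $n^C(1+\|e\|_n)$. We fix $A$ so large that $\Omega^c$ contributes $O(1/n)$ to their second moments. We also note that
$$K_n^{-2m}s^2\lesssim g^2\log n\le v.\tag{6.2}$$

**Lemma 3.** *Suppose Assumption A holds, $\|\theta_0\|_{m,p}\le1$ and $\kappa\ge\gamma^{4/3}$. Put $\tilde\theta=\theta_{\nu+\theta_0}$. Each of*
$$E\|\hat\theta_n-\theta_0\|_n^2,\qquad E\|\hat\theta_n-\theta_0\|^2,\qquad E\|\tilde\theta-\theta_0\|^2$$
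*is bounded by a constant times any other, plus $CK_n^{-2m}(1+s)^2$.*

**Proof.** Let $a=\hat\theta_n-\theta_0$ and $b=\tilde\theta-\theta_0$. The Sobolev embedding gives $|\int a|\lesssim\|a\|_n+J(a)^{1/p}$. Hence
$$\nu(a)\lesssim|\nu(1)|\,\|a\|_n+\|\nu\|_*J(a)^{1/p}.\tag{6.3}$$
By (5.1) and Lemma 1, $EJ(a)\lesssim1+s^p$. The same argument applies to $b$.

Subtract the first order conditions of the two problems and use the monotonicity of $J'$. This gives
$$\|a\|_n^2+\|b\|^2\le\|a\|_n\|b\|_n+\|a\|\,\|b\| .$$
Bound $\|b\|_n$ and $\|a\|$ by (6.1), and take expectations.

**Proof of Theorem 2.** Let
$$W(\theta)=\max_w\{\nu(w)-\tfrac12\|w\|^2-\tfrac\lambda pJ(\theta+w)\}.$$
The function $EW$ is concave and even, so $EW(\theta_0)\le EW(0)$. At $\theta=\theta_0$ the maximizer is $\tilde\theta-\theta_0$. Comparing it with $w=u$ and using strong concavity, we get
$$\tfrac12\|\tilde\theta-\theta_0-u\|^2\le W(\theta_0)-W(0)+\tfrac\lambda p\{J(u+\theta_0)-J(u)\}.$$
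The term $J'(u)\theta_0$ is odd in the errors. By (3.2) and Hölder's inequality, the right side therefore has mean at most $C\lambda(s^{p-2}+1)\lesssim\kappa$. Now apply Lemma 3 and (6.2).

**Proof of Theorem 3.** Put $R^2=E\|u\|_n^2$, and let $K_0\asymp\kappa^{-1/(2m)}$ be a power of two. For $K_0<K\le K_n$, let $u_K$ be the projection of $u$ on $\mathcal T_K$, and let $h_K=1/(\kappa K^{2m})\ge1/n$.

Let $\mathcal N$ consist of $0$ and a $t/2$-net of the sphere of radius $t$ in $\mathcal T_K$, for each dyadic $t\in[1/n,n^2]$. We can arrange that $\log|\mathcal N|\lesssim K^d$. Apply Theorem 1 given $X$, with $a(\theta)=(\theta(X_i)/n)_i$ and the perturbations $\int\varphi\theta$. Together with Assumption C, it yields
$$E\max_{\varphi\in\mathcal N}\Big\{\int\varphi u-C\Psi(\varphi)\Big\}\lesssim(K^d/n)^{1/2}(R+v^{1/2}).$$

For each radius $t$, the maximum is at least $t\|u_K\|/2-C(h_Kt^2+gt+v)$. Choose $t$ of order $(\|u_K\|-2Cg)_+/h_K$, or use $\varphi=0$ if this is below $1/n$. This is possible when $\|u\|\le n$. The event $\|u\|>n$ is negligible, since (3.5) gives $\|u\|^2\lesssim n(1+\|e\|_n^2)$. We obtain
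$$E\|u_K\|^2\lesssim g^2+h_K\{v+(K^d/n)^{1/2}(R+v^{1/2})\}.$$

Since $H_X(\varphi)\le\|\varphi\|^2/2$, the same argument bounds the part of $u$ of degree at most $K_0$, with $h_{K_0}=1$. The part of degree above $K_n$ has mean square $O(v)$, by (6.2).

If $d\ne4m$, the geometric sum $\sum_Kh_K(K^d/n)^{1/2}$ is dominated by its first or last term, and is $O(v^{1/2})$. Also $\sum_Kh_K\lesssim1$, and there are $O(\log n)$ terms. Therefore
$$E\|u\|^2\lesssim v+v^{1/2}R .$$
By (6.1) and (6.2), $R^2\lesssim E\|u\|^2+v$. These two inequalities prove the theorem.

**Proof of Theorem 4.** (a) Take $\theta_0=0$. For $y\in\mathbb R^n$, let
$$U(y)=\max_\theta\{\langle y,\theta\rangle_n-\tfrac12\|\theta\|_n^2-\tfrac\lambda pJ(\theta)\}.$$
The bound (6.3), which holds for any function, gives $EU(e)\lesssim g$. All expectations in the rest of part (a) are restricted to $\Omega$.

Identify polynomials of degree at most $K$ with their vectors of values at the design. Let $\Pi_K$ project onto the orthogonal complement, in this space, of the polynomials of degree at most $K/2$. Put $a=\Pi_Ke$. By Lemma 2, $E\|a\|_n^2\asymp K^d/n$. Given $X$, each $a(x)$ is normal with variance $O(K^d/n)$. Bernstein's inequality therefore gives $EJ(a)\lesssim(K^{2m+d}/n)^{p/2}$.

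Let $\theta'$ attain $U(e-a)$. Given $X$, it is independent of $a$. Moreover,
$$\lambda EJ(\theta')\le qEU(e-a)\le qEU(e)\lesssim g.$$
Use $\theta'+ta$ as a candidate in $U(e)$, with $t=c/(1+\kappa K^{2m})$. The optimality of $\theta'$ gives
$$E\{U(e)-U(e-a)\}\ge(t-t^2/2)E\|a\|_n^2-\lambda EQ(\theta';ta).$$
Since $t(K^{2m+d}/n)^{1/2}\le s$, (3.2) bounds the last term by $C\kappa t^2K^{2m+d}/n$. For small $c$, the right side is thus at least a constant times $tK^d/n$.

By convexity, $U(e)-U(e-a)\le\|a\|_n\|\Pi_K\hat\theta_n\|_n$. Hence $E\|\Pi_K\hat\theta_n\|_n^2\gtrsim t^2K^d/n$. Summing over the mutually orthogonal projections proves (a).

(b) Let $\theta_0=cK^{-m}\cos(2\pi Kx_1)$, with $\|\theta_0\|_{m,p}\le1$ and $\kappa K^{2m}\asymp M$ for a large constant $M$. Then $K\le K_n$ and $\|\theta_0\|^2\asymp\kappa/M$. Convexity of $V$ gives
$$E\int\tilde\theta\theta_0\le H(2\theta_0)-H(\theta_0)\le H(2\theta_0).$$
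By Assumption B, the right side is at most $\|\theta_0\|^2/2$ if first $M$ and then $\kappa/v$ are large enough. Therefore $E\|\tilde\theta-\theta_0\|^2\ge\|\theta_0\|^2/4$. Lemma 3 and (6.2) give (b).

(c) Use the same $\theta_0$, now with $\gamma K^{2m}\asymp M$. By (3.5) and $\lambda\ge\gamma$,
$$H(2\theta_0)\lesssim V(2\theta_0)\lesssim\lambda^{1-q}K^{-2mq}\lesssim M^{1-q}\|\theta_0\|^2 .$$
Since $s\le1$ and $K_n^{-2m}=o(\gamma)$, the argument for (b) gives $R_n(\lambda)\gtrsim\gamma$.
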